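# Outer and Inner Query Complexity of Asynchronous Strongly Convex Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-sum composition problem has $n_1$ outer and $n_2$ inner components, and each level has its own condition number, $\kappa_F$ or $\kappa_G$. For strongly convex problems with a nonsmooth regularizer, we determine up to logarithmic factors how many queries each level requires. Under mean-square smoothness, reducing the optimality gap by a constant factor takes $\widetilde\Theta(n_1+n_1^{3/4}\sqrt{\kappa_F})$ outer queries and

$$\widetilde\Theta\Big(n_2+n_2^{3/4}\sqrt{\kappa_G}+\min\big\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}\Big)$$

inner queries. One linearly convergent algorithm attains both counts, and the lower bounds cover all randomized algorithms with dimension-free guarantees. The last term couples the two levels. It is unavoidable, but its total cost does not grow with the target accuracy. A delay $\tau$ adds $\widetilde\Theta(\tau\sqrt{\kappa_F+\kappa_G})$ operations on ill-conditioned problems, with no sparsity assumption.

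## Introduction

Policy evaluation and risk-averse learning lead to objectives in which one average sits inside another:

$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\qquad f=F\circ G,\quad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j.\tag{1}$$

Here $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are smooth, and $h$ is closed and convex with an available proximal map. The function $f$ is convex and $H$ is $\mu$-strongly convex, but neither level need be convex. An *outer query* returns $F_i(y)$ and $\nabla F_i(y)$. An *inner query* returns $G_j(x)$ and its Jacobian $\partial G_j(x)$.

Wang, Liu, Zheng, and Gong (2019, Theorem 1) proved that Async-ProxSCVR solves (1) with $O((n_1+n_2+\kappa^3)\log(1/\epsilon))$ queries, provided that the delay is small relative to a sparsity parameter and the condition number $\kappa$. Later serial methods improved the dependence on $\kappa$ (Table 1).

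These rates merge two sources of difficulty. Let $L_F,L_G$ be the Lipschitz constants of the outer gradients and the inner Jacobians, and let $B_F,B_G$ bound their norms. Put

$$\kappa_F=\frac{B_G^2L_F}{\mu},\qquad \kappa_G=\frac{B_FL_G}{\mu},\qquad \kappa=1+\kappa_F+\kappa_G.$$

A large inner sum may be nearly affine while a small outer sum is badly conditioned. One would like each level to pay only for itself. We show that the extent to which this is possible is described by

$$\begin{gathered}Q_F=n_1+n_1^{3/4}\sqrt{\kappa_F},\qquad Q_G=n_2+n_2^{3/4}\sqrt{\kappa_G},\\ Q_\times=\min\big\{n_2^{3/4}\sqrt{\kappa_F},\ n_2^{7/8}(\kappa_F\kappa_G)^{1/4}\big\}.\end{gathered}\tag{2}$$

**Table 1:** Queries needed for relative accuracy $\epsilon$, with $n=n_1+n_2$. The cited papers define $\kappa$ in slightly different ways.

| Method | Asynchronous | Query complexity |
|---|---|---|
| Accelerated proximal gradient | No | $O(n\sqrt\kappa\log\frac1\epsilon)$ |
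| Async-ProxSCVR (Wang et al. 2019) | Yes | $O((n+\kappa^3)\log\frac1\epsilon)$ |
| SoCK (Xu and Xu 2019) | No | $O((n+\kappa^{5/2})\log\frac1\epsilon)$ |
| C-SAGA (Zhang and Xiao 2019a) | No | $O((n+n^{2/3}\kappa)\log\frac1\epsilon)$ |
| CIVR, for $n_1=1$ (Zhang and Xiao 2019b) | No | $O((n+\sqrt n\,\kappa)\log\frac1\epsilon)$ |
| Async-SlideCVR (this paper) | Yes, by batches | $\widetilde O(Q_F\log\frac1\epsilon)$ outer, $\widetilde O(Q_G\log\frac1\epsilon+Q_\times)$ inner |

The paper makes three contributions.

- We give an algorithm with the counts in the last row of Table 1. Their sum is always $\widetilde O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$, and it can be polynomially smaller when the levels are unbalanced.
- We prove that $Q_F$, $Q_G$ and $Q_\times$ are all necessary. The instance for $Q_\times$ satisfies the componentwise assumptions of Wang et al. It remains hard under any dimension-independent budget of outer queries.
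- We remove the sparsity condition and the restriction on the delay. The delay enters additively, at a rate that is optimal up to logarithms.

## Notations

- $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.
- $\Pi_{x,r}$ is the projection onto the ball with center $x$ and radius $r$.
- $x^*$ minimizes $H$, and $\mathbb E_i,\mathbb E_j$ are averages over components.
- $\ell_F=\mu\kappa_F$, $\ell_G=\mu\kappa_G$, $L=\mu\kappa$, and $\ell_\times=\min\{\ell_F/\sqrt{n_2},\ \sqrt{\ell_F\ell_G}/n_2^{1/4}\}$. Thus $Q_\times=n_2\sqrt{\ell_\times/\mu}$.
- $O(\cdot)$ hides absolute constants. A tilde also hides fixed powers of $\log(2\kappa)$.

## Related Work

**Variance Reduction Methods.** For a single convex average of nonconvex functions, Katyusha X has complexity $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ (Allen-Zhu 2018). Zhou and Gu (2019) proved a corresponding lower bound for linear-span methods under mean-square smoothness.

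Our estimator builds on SARAH and SPIDER (Nguyen et al. 2017; Fang et al. 2018) and their nested form (Zhang and Xiao 2019c). Subtracting a linearization from each inner component comes from Zhang and Xiao (2020), who study prox-linear methods with a known convex outer function. Sampling effort that depends on the step length appears in Arjevani et al. (2020), and clipping for tail bounds appears in Gorbunov, Danilova, and Gasnikov (2020).

**Oracle Separation.** For a *sum* of convex functions, gradient sliding charges each oracle only for its own summand (Lan 2016). Ivanova et al. (2020) obtain such separations by nesting accelerated proximal-point loops (Lin, Mairal, and Harchaoui 2015). We use that architecture, together with the stability of accelerated methods on bounded sets (d'Aspremont 2008; Lan 2012). Theorem 2 shows that complete separation fails for compositions.

**Delays and Lower Bounds.** Absorbing delays by batching, and the $\tau\sqrt\kappa$ barrier, are known for single-level problems (Woodworth et al. 2018; Arjevani, Shamir, and Srebro 2020). Our hard instances start from a smoothed Nemirovski function (Guzmán and Nemirovski 2015) under a random rotation (Woodworth and Srebro 2016). The new ingredient is an outer function that withholds each successive direction until its argument is close to the image of $G$.

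## Asynchronous Sliding Compositional Variance Reduction Algorithm

The method requests gradients along short paths and samples each level according to the distance travelled. Throughout, $\Gamma=c_0\ln(2\kappa)$ for a sufficiently large absolute constant $c_0$.

**Tracking an average.** A *tracker* is given vector-valued maps $\phi_1,\dots,\phi_n$ with mean $\phi$, a pseudometric $d$, and a budget $W$. It receives points $p_0,p_1,\dots$ one at a time. Let $m=\lceil196\Gamma n\rceil$ and $\varrho=W/\sqrt{m\Gamma}$.

At $p_0$ it computes $\phi(p_0)$ exactly and sets $o_0=\hat\phi=\phi(p_0)$ and $\bar p=p_0$. At each later point $p_k$ it takes two steps.

1. If $d(p_k,\bar p)>W/m$, draw $b=\lceil m\,d(p_k,\bar p)/W\rceil$ independent uniform indices. For each drawn $j$, add $\Pi_{0,\varrho}\big((\phi_j(p_k)-\phi_j(\bar p))/b\big)$ to $\hat\phi$. Then set $\bar p=p_k$.
2. Output $o_k=\Pi_{o_{k-1},\,2d(p_k,p_{k-1})}(\hat\phi)$.

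Step 2 limits the speed of the output, which allows one tracker to feed another.

**Estimating the gradient.** The sequence of gradient requests is divided into consecutive *inner phases*, and also into consecutive *outer phases*. One division refines the other. Each phase starts with a known bound, $R_{\rm in}$ or $R_{\rm out}$, on the length of the polygon through its requests.

Let $a$ be the first request of the current inner phase, and let $\beta=\min\{L_GR_{\rm in},2B_G\}$. A request at $x$ passes through three trackers, with outputs $o^{(1)},o^{(2)},o^{(3)}$:

| Tracker | Point | Components | Pseudometric | Budget |
|---|---|---|---|---|
| 1 | $x$ | $G_j(x)-\partial G_j(a)x$ | $\beta\lVert x-x'\rVert$ | $\beta R_{\rm in}$ |
| 2 | $y$ | $\nabla F_i(y)$ | $L_F\lVert y-y'\rVert$ | $11L_FB_GR_{\rm out}$ |
| 3 | $(x,w)$ | $(\partial G_j(x)-\partial G_j(a))^Tw$ | $\ell_G\lVert x-x'\rVert+\beta\lVert w-w'\rVert$ | $(\ell_G+55\beta L_FB_G)R_{\rm in}$ |

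The intermediate points and the gradient estimate $v$ are

$$y=o^{(1)}+\partial G(a)x,\qquad w=\Pi_{0,B_F}(o^{(2)}),\qquad v=\Pi_{0,B_FB_G}\big(o^{(3)}+\partial G(a)^Tw\big).\tag{3}$$

Trackers 1 and 3 restart with every inner phase. Tracker 2 restarts with every outer phase.

**The optimization loops.** Define

$$\mathcal P(x)=\mathrm{Prox}_{h/L}\big(x-\nabla f(x)/L\big),\qquad D_-=\frac{B_F}{81\Gamma^2L_FB_G},\qquad D_+=\frac{2^{23}\kappa B_FB_G}{\mu},$$

with $D_-=\infty$ if its denominator vanishes. The map $\mathcal P$ is evaluated exactly, using $n_1$ outer and $n_2$ inner queries.

---

**Algorithm 1: Async-SlideCVR.** Input: $\widetilde x^0\in\operatorname{dom}h$. For epochs $s=0,1,\dots$:

1. Set $x=\mathcal P(\widetilde x^s)$ and $D^s=2\kappa\|x-\widetilde x^s\|$. If $D^s=0$, stop, since $x=x^*$.
2. Set $\iota=1$ if $D_-<D^s<D_+$, and $\iota=0$ otherwise. Put
$$\lambda_{\rm out}=\mu+2^{22}\Gamma^2\frac{\ell_F}{\sqrt{n_1}},\qquad \lambda_{\rm in}=\mu+2^{22}\Gamma^2\Big(\frac{\ell_G}{\sqrt{n_2}}+\iota\ell_\times\Big).$$
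3. Let $\lambda_1\le\lambda_2$ be these two numbers in order. Put $\lambda_0=\mu$ and $\lambda_3=2^{22}\Gamma^2L\ge\lambda_2$.
4. With $J=\lceil\log_2(4\kappa)\rceil$, set $x\leftarrow\mathrm{Halve}_0(0,x,2^{-t}D^s)$ for $t=0,\dots,J-1$.
5. Set $\widetilde x^{s+1}=\mathcal P(x)$.

---

**Algorithm 2: $\mathrm{Halve}_l(q,x_0,D)$.** Input: an isotropic quadratic $q$, a point $x_0$ and a radius $D$.

If $l=3$, request $v$ at $x_0$ and return $\Pi_{x_0,D}\big(\arg\min_x\{\langle v,x\rangle+h(x)+q(x)\}\big)$.

Otherwise set $K=\lceil8\sqrt{\lambda_{l+1}/\lambda_l}\rceil$, $\rho=\lambda_lD/(64\lambda_{l+1})$ and $p=z_0=x_0$. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$:

1. Set $y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$ and $r=9D/k$.
2. While $r>\rho$, set $p\leftarrow\mathrm{Halve}_{l+1}\big(q+\frac{\lambda_{l+1}}2\|\cdot-y_k\|^2,\,p,\,r\big)$ and then $r\leftarrow r/2$.
3. Set $z_k=\Pi_{x_0,D}\big(z_{k-1}-\frac k2(y_k-p)\big)$ and $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$.

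Return $x_K$.

---

One of the depths $l=1,2$ belongs to $\lambda_{\rm in}$ and the other to $\lambda_{\rm out}$, with ties broken arbitrarily. Calls at these depths are the inner and outer phases, respectively. A phase of radius $D$ uses the length bound $\Gamma^2D$.

**Asynchronous implementation.** An *operation* takes a number from an atomic counter, reads shared memory, makes at most one query, and writes its results to fresh cells. Each gradient request consists of at most three batches of queries, and the queries within a batch are specified in advance.

The description of a batch of size $b$ assigns roles to $b+2\tau+1$ consecutive operations. The first $b$ make the queries, and the next $\tau$ are idle. One operation then combines the answers and writes the next description, and the last $\tau$ are idle. Under Assumption 3 below, every cell is complete before it is used. The iterates therefore coincide with those of a serial run under every admissible schedule. Unlike Async-ProxSCVR, the method never applies a stale gradient.

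## Convergence Analysis

The first two assumptions follow from the componentwise bounds of Wang et al. (2019). They imply that $f$ is $(\ell_F+\ell_G)$-smooth.

**Assumption 1** (Mean-Square Smoothness). *For all $x,x',y,y'$,*
$$\mathbb E_i\|\nabla F_i(y)-\nabla F_i(y')\|^2\le L_F^2\|y-y'\|^2,\qquad \mathbb E_j\|\partial G_j(x)-\partial G_j(x')\|^2\le L_G^2\|x-x'\|^2.$$

**Assumption 2** (Bounded Derivatives). *For all $x,y$, we have $\|\nabla F(y)\|\le B_F$ and $\mathbb E_j\|\partial G_j(x)\|^2\le B_G^2$.*

**Assumption 3** (Delay). *Operation $k$ sees the complete writes of all operations numbered below $k-\tau$. More recent writes may be missing or partly visible.*

**Assumption 4** (Convexity). *Both $f$ and $h$ are convex, and $H$ is $\mu$-strongly convex.*

### Upper Bounds in the Strongly Convex Case

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\mathbb E[H(\widetilde x^s)-H(x^*)]\le2^{-s}[H(\widetilde x^0)-H(x^*)].\tag{4}$$
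*Every epoch uses $O(\Gamma^5Q_F)$ outer queries, $O(\Gamma^5(Q_G+\iota Q_\times))$ inner queries, and $O(\Gamma^5(\tau+1)\sqrt\kappa)$ other operations. Over the entire run, the expected number of epochs with $\iota=1$ is $O(\Gamma)$.*

*Proof.* The argument is given in Sections A and B below. □

**Corollary 1.** *For $\epsilon\le1/2$, the expected gap falls to $\epsilon$ times its initial value after $\widetilde O(Q_F\log\frac1\epsilon)$ outer queries and an expected $\widetilde O(Q_G\log\frac1\epsilon+Q_\times)$ inner queries. If $\tau\le(Q_F+Q_G)/\sqrt\kappa$, the sum of these bounds also bounds the expected number of operations.*

**Remark 1.** With the parameters in Corollary 1 of Wang et al., one of their epochs costs at least a constant times $n+\kappa_F^2+\kappa_G^2$, where $n=n_1+n_2$. By Young's inequality, $Q_F+Q_G+Q_\times$ is never larger in order.

For an unbalanced example, take $n_1=\kappa_G=1$ and $\kappa_F=n_2^2$. The best earlier entry of Table 1 is $n_2^2\log\frac1\epsilon$. A method with the single-level rate $n+n^{3/4}\sqrt\kappa$ would give $n_2^{7/4}\log\frac1\epsilon$. Corollary 1 gives $\widetilde O(n_2^{11/8}+n_2\log\frac1\epsilon)$.

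**Remark 2.** The last part of Corollary 1 is a linear speedup, up to logarithms. When $n_1=n_2$ it covers every $\tau\le n_1^{3/4}$, also on dense problems. Our delay counts single queries, whereas that of Wang et al. counts mini-batch updates.

### Lower Bounds in the Strongly Convex Case

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $n_1,n_2\ge1$ and $\kappa_F,\kappa_G\ge0$. Consider a randomized algorithm whose total number of queries has a finite bound independent of $N$ and $M$. Suppose that one of the following holds:*

*(a) it makes at most $cQ_F$ outer queries;*

*(b) it makes at most $c(Q_G+Q_\times)$ inner queries;*

*(c) $\kappa\ge1/c$, and it performs at most $c\tau\sqrt\kappa$ operations under every schedule allowed by Assumption 3.*

*Then on some instance and schedule satisfying Assumptions 1–4, with condition numbers at most $\kappa_F$ and $\kappa_G$, its output $\hat x$ obeys*
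$$\mathbb E[H(\hat x)-H(x^*)]\ge\tfrac18[H(0)-H(x^*)].\tag{5}$$

*Proof.* The instances are constructed in Section C below. □

**Remark 3.** Four epochs of Algorithm 1 reduce the expected gap by a factor of 16. Thus Theorems 1 and 2 match up to powers of $\log(2\kappa)$ for a constant-factor reduction. Already for $n_1=n_2=1$, the inner complexity is $\widetilde\Theta(1+\sqrt{\kappa_G}+(\kappa_F\kappa_G)^{1/4})$.

The instances for the terms $n_1$, $n_2$, $Q_\times$ and $\tau\sqrt\kappa$ satisfy componentwise bounds. If $\kappa_F\ge\kappa_G$, then $Q_\times\ge n_2^{3/4}\sqrt{\kappa_G}$, so the inner count is also tight in the smaller class of Wang et al. The instances for $n_1^{3/4}\sqrt{\kappa_F}$ and $n_2^{3/4}\sqrt{\kappa_G}$ use the mean-square form of Assumption 1.

## Conclusion

Both levels of a strongly convex composition can be queried at their optimal rates simultaneously, up to logarithms. The outer level pays only for its own conditioning. The inner level also pays a coupling cost $Q_\times$, which is necessary but independent of the final accuracy. The results concern worst-case oracle complexity, and the constants have not been tuned for practice. Removing the logarithmic overhead remains open.

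## References

Allen-Zhu, Z. 2018. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Sekhari, A.; and Sridharan, K. 2020. Second-order information in non-convex stochastic optimization: Power and limitations. In *COLT*.

Arjevani, Y.; Shamir, O.; and Srebro, N. 2020. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

d'Aspremont, A. 2008. Smooth optimization with approximate gradient. *SIAM J. Optim.* 19.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

Gorbunov, E.; Danilova, M.; and Gasnikov, A. 2020. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. In *NeurIPS*.

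Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.

Ivanova, A., et al. 2020. Oracle complexity separation in convex optimization. arXiv:2002.02706.

Lan, G. 2012. An optimal method for stochastic composite optimization. *Math. Program.* 133.

Lan, G. 2016. Gradient sliding for composite optimization. *Math. Program.* 159.

Lin, H.; Mairal, J.; and Harchaoui, Z. 2015. A universal catalyst for first-order optimization. In *NeurIPS*.

Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Wang, P.; Liu, R.; Zheng, N.; and Gong, Z. 2019. Asynchronous proximal stochastic gradient algorithm for composition optimization problems. In *AAAI*.

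Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

Woodworth, B.; Wang, J.; Smith, A.; McMahan, B.; and Srebro, N. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*.

Xu, Y., and Xu, Y. 2019. Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217.

Zhang, J., and Xiao, L. 2019a. A composite randomized incremental gradient method. In *ICML*.

Zhang, J., and Xiao, L. 2019b. A stochastic composite gradient method with incremental variance reduction. arXiv:1906.10186.

Zhang, J., and Xiao, L. 2019c. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.

Zhang, J., and Xiao, L. 2020. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

Zhou, D., and Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

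## Supplementary Material

### A. The Gradient Estimator

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $Z_k$ be a martingale in a Euclidean space with $Z_0=0$. Suppose that its increments have norm at most $U$ and that their conditional second moments sum to at most $V$, almost surely. Then

$$\Pr\Big(\max_k\|Z_k\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Ut/3}\Big).\tag{6}$$

**Lemma 1.** *Let a tracker receive adaptively chosen points, any two of which satisfy $\mathbb E_j\|\phi_j(p)-\phi_j(p')\|^2\le d(p,p')^2$. Write $d_k=d(p_k,p_{k-1})$.*

*(i) Always, $\|o_k-o_{k-1}\|\le2d_k$ and $\|o_k-\phi(p_k)\|\le3\sum_{t\le k}d_t$.*

*(ii) If $\sum_kd_k\le W$ always holds, the tracker draws at most $2m$ indices. With probability at least $1-2e^{-\Gamma}$, all its errors $\|o_k-\phi(p_k)\|$ are at most $W/\sqrt n$.*

*Proof.* Part (i) follows from step 2 and the bound $\|\phi(p_k)-\phi(p_{k-1})\|\le d_k$.

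For (ii), the case $W=0$ is trivial. Otherwise each update has $b\le2m\,d(p_k,\bar p)/W$, so the triangle inequality bounds the number of draws by $2m$.

Put $\eta=W\sqrt{\Gamma/m}$, so that $\varrho=\eta/\Gamma$. Each unclipped summand $Y$ has conditional second moment at most $(W/m)^2$. Clipping changes it by at most $\|Y\|^2/\varrho$, so the conditional biases have total norm at most $2\eta$.

The centered clipped summands satisfy (6) with $U=2\eta/\Gamma$ and $V=2\eta^2/\Gamma$. Their partial sums therefore stay below $4\eta$ with probability at least $1-2e^{-\Gamma}$. After step 1 we also have $d(p_k,\bar p)\le W/m\le\eta$. On this event, $\|\hat\phi-\phi(p_k)\|\le7\eta$ at every step.

Suppose that, on the same event, $\|o_k-\phi(p_k)\|>14\eta$ for some $k$. Then $o_k\ne\hat\phi$, so $o_{k-1}=o_k+2d_ku$, where $u$ is the unit vector along $o_k-\hat\phi$. The angle between $u$ and $o_k-\phi(p_k)$ is at most $\pi/6$. Hence

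$$\|o_{k-1}-\phi(p_{k-1})\|\ge\|o_k-\phi(p_k)\|+\sqrt3\,d_k-d_k>14\eta.$$

Repeating this argument contradicts $o_0=\phi(p_0)$. Finally, $14\eta\le W/\sqrt n$. □

Call a run of a tracker *successful* if the error bound in (ii) holds.

**Lemma 2.** *The three trackers in (3) always satisfy the hypotheses of Lemma 1. An inner phase costs $O(\Gamma n_2)$ inner queries, and an outer phase costs $O(\Gamma n_1)$ outer queries. Always $\|v-\nabla f(x)\|\le2B_FB_G$. If the current trackers are successful, then*

$$\|v-\nabla f(x)\|\le112\Big[\frac{\ell_F}{\sqrt{n_1}}R_{\rm out}+\Big(\frac{\ell_G}{\sqrt{n_2}}+\ell_\times\Big)R_{\rm in}\Big].\tag{7}$$

*If $L_FB_GR_{\rm in}\le B_F$, the term $\ell_\times$ may be omitted.*

*Proof.* On the ball of radius $R_{\rm in}$ about $a$, we have $\mathbb E_j\|\partial G_j(x)-\partial G_j(a)\|^2\le\beta^2$. Integration along segments gives the mean-square condition for tracker 1. For tracker 2 the condition is Assumption 1. For tracker 3, apply Minkowski's inequality to

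$$(\partial G_j(x)-\partial G_j(x'))^Tw+(\partial G_j(x')-\partial G_j(a))^T(w-w').$$

The budget of tracker 1 is valid by definition. For the other budgets, consider a phase of either kind with length bound $R$. It either lies in one inner phase or is a union of whole inner phases, and likewise for outer phases.

By Lemma 1(i), a step of $y$ inside an inner phase is at most $2\beta+B_G\le5B_G$ times the step of $x$. At a restart, the step of $y$ is at most $B_G$ times the step of $x$, plus the last error. That error is at most $6B_G$ times the length of the completed inner phase. The path of $y$ therefore has length at most $11B_GR$.

The same argument for tracker 2 bounds the length of its output path by $(2+3)L_F$ times that of $y$. Projection is nonexpansive, so the path of $w$ has length at most $55L_FB_GR$. This verifies the remaining budgets. Each drawn index costs at most three queries, which gives the query counts.

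Both $v$ and $\nabla f(x)$ have norm at most $B_FB_G$, which gives the unconditional error bound. On success, the tracker errors enter (3) with factors $B_GL_F$, $B_G$ and $1$, respectively. Combining the two bounds gives

$$\|v-\nabla f(x)\|\le\frac{11\ell_FR_{\rm out}}{\sqrt{n_1}}+\frac{\ell_GR_{\rm in}}{\sqrt{n_2}}+\min\Big\{2B_FB_G,\ \frac{56\beta L_FB_GR_{\rm in}}{\sqrt{n_2}}\Big\}.$$

Since $\beta\le2B_G$, the minimum is at most $112\ell_FR_{\rm in}/\sqrt{n_2}$. It is also at most the geometric mean of its two entries. Since $\beta\le L_GR_{\rm in}$, that mean is at most $\sqrt{112\ell_F\ell_G}\,R_{\rm in}/n_2^{1/4}$. This proves (7).

If $L_FB_GR_{\rm in}\le B_F$, then $\beta L_FB_G\le\ell_G$, which proves the last claim. □

### B. Proof of Theorem 1

Every call has $K\le9\cdot2^{11}\Gamma\sqrt\kappa$. For large $c_0$ we therefore have $37(1+\ln K)\le\Gamma$.

**Lemma 3.** *In a depth-$l$ call of radius $D$, the polygon from the input through all requests to the output has length at most $\Gamma^{3-l}D$. An epoch contains $O(\Gamma^{l+1}\sqrt{\lambda_l/\mu})$ depth-$l$ calls. Both statements hold for arbitrary gradient estimates.*

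*Proof.* Every output lies within $D$ of its input, which settles the length bound for $l=3$.

For $l<3$, the first subcall starts at $x_0$, and each later subcall starts where the previous one ended. Their radii sum to at most $\sum_k18D/k\le18(1+\ln K)D$. By induction, their polygons have total length at most $A=18(1+\ln K)\Gamma^{2-l}D$. The last segment, to $x_K$, has length at most $A+D$. The claim follows from $2A+D\le\Gamma^{3-l}D$.

There are $J=O(\Gamma)$ calls at depth 0. Each depth-$l$ call makes at most $K(1+\log_2(9D/\rho))=O(\Gamma\sqrt{\lambda_{l+1}/\lambda_l})$ subcalls. Multiplying these bounds gives the count. □

In particular, the length bounds announced for the phases are valid.

**Lemma 4.** *Suppose that every depth-3 call, of radius $D_3$ say, receives an estimate with error at most $\lambda_3D_3/4$. Consider any call $\mathrm{Halve}_l(q,x_0,D)$, and let $x_q$ minimize $H+q$. If $\|x_0-x_q\|\le D$, then the output lies within $D/2$ of $x_q$.*

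*Proof.* For $l=3$, the function $h+q$ is $\lambda_3$-strongly convex. The minimizer in Algorithm 2 is thus a $1/\lambda_3$-Lipschitz function of $v$, and it equals $x_q$ when $v=\nabla f(x_q)$. Its distance from $x_q$ is at most $LD/\lambda_3+D/4\le D/2$. The final projection does not increase this distance.

Now let $l<3$ and assume the claim at depth $l+1$. Write $\lambda=\lambda_l$ and $\lambda'=\lambda_{l+1}$, and define

$$E(y)=\min_x\Big\{H(x)+q(x)+\frac{\lambda'}2\|x-y\|^2\Big\}.$$

Let $P(y)$ be the minimizer. The Moreau envelope $E$ is convex and $\lambda'$-smooth, with $\nabla E(y)=\lambda'(y-P(y))$. Both $P$ and $\mathrm{id}-P$ are nonexpansive, and $P(x_q)=x_q$. Since $H+q$ is $\lambda$-strongly convex and $\lambda'\ge\lambda$,

$$E(y)-E(x_q)\ge\frac\lambda4\|y-x_q\|^2.\tag{8}$$

We claim that iteration $k$ ends with $\|p-P(y_k)\|\le\rho$. By the hypothesis at depth $l+1$, it suffices that the iteration starts with $\|p-P(y_k)\|\le9D/k$. For $k=1$ this holds because $\|x_0-P(x_0)\|\le D$. For $k>1$, all the points $x_k,y_k,z_k$ lie within $D$ of $x_0$, so

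$$\|y_k-y_{k-1}\|\le\|y_k-x_{k-1}\|+\|x_{k-1}-y_{k-1}\|\le2D(\theta_k+\theta_{k-1})\le8D/k.$$

Since $\rho\le D/K$, the claim follows by induction on $k$.

Thus $g_k=\lambda'(y_k-p)$ is within $\lambda D/64$ of $\nabla E(y_k)$. Put $\varepsilon_k=E(x_k)-E(x_q)$. Smoothness and convexity give

$$\varepsilon_k\le(1-\theta_k)\varepsilon_{k-1}+\theta_k\langle\nabla E(y_k),z_k-x_q\rangle+\frac{\lambda'\theta_k^2}2\|z_k-z_{k-1}\|^2.$$

The optimality condition for the projection gives

$$\langle g_k,z_k-x_q\rangle\le\frac{\lambda'}k\big(\|z_{k-1}-x_q\|^2-\|z_k-x_q\|^2-\|z_k-z_{k-1}\|^2\big).$$

Since $\|z_k-x_q\|\le2D$, the two inner products differ by at most $\bar\varepsilon=\lambda D^2/32$. Using $\theta_k/2\le1/k$, we obtain

$$k(k+1)(\varepsilon_k-\bar\varepsilon)\le(k-1)k(\varepsilon_{k-1}-\bar\varepsilon)+2\lambda'\big(\|z_{k-1}-x_q\|^2-\|z_k-x_q\|^2\big).$$

Summing over $k$ yields $\varepsilon_K\le\bar\varepsilon+2\lambda'D^2/K^2\le\lambda D^2/16$. Now apply (8). □

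**Accuracy of the requests.** Condition on the start of epoch $s$. By Lemma 3, the epoch runs $O(\Gamma^4\sqrt\kappa)$ trackers, with an implied constant independent of $c_0$. For large $c_0$, Lemma 1 shows that all of them succeed with probability at least $1-1/(144\kappa^2)$.

On this event, consider a request, and let $D_0,\dots,D_3$ be the radii of the calls that contain it. The condition $r>\rho$ gives $\lambda_lD_l\le64\lambda_{l+1}D_{l+1}$. There are three cases.

- If $\iota=1$, then (7) bounds the error by
$$2^{-15}(\lambda_1D_1+\lambda_2D_2)\le2^{-15}(64^2+64)\lambda_3D_3\le\lambda_3D_3/4.$$
- If $D^s\le D_-$, then $R_{\rm in}\le81\Gamma^2D^s$, so $L_FB_GR_{\rm in}\le B_F$. The same calculation applies with $\ell_\times$ omitted.
- If $D^s\ge D_+$, then $D_0\ge D^s/(4\kappa)$. Hence $\lambda_3D_3/4\ge2^{-20}\mu D_0\ge2B_FB_G$, which bounds the error.

The hypothesis of Lemma 4 therefore holds in every case.

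**Contraction.** Put $\Delta_s=H(\widetilde x^s)-H(x^*)$. We use the proximal-gradient inequality (Beck and Teboulle 2009, Lemma 2.3): for all $x$ and $u$,

$$H(\mathcal P(x))-H(u)\le\frac L2\big(\|x-u\|^2-\|\mathcal P(x)-u\|^2\big).\tag{9}$$

Taking $x=u=\widetilde x^s$ gives $L(D^s)^2\le8\kappa^2\Delta_s$.

At $x=\mathcal P(\widetilde x^s)$, the vector $L(\widetilde x^s-x)+\nabla f(x)-\nabla f(\widetilde x^s)$ is a subgradient of $H$, and its norm is at most $\mu D^s$. Strong convexity gives $\|x-x^*\|\le D^s$.

After step 4 of Algorithm 1, the distance to $x^*$ is at most $2^{-J}D^s$ on success, by Lemma 4. It is at most $3D^s$ in all cases, because each call moves by at most its radius. Applying (9) with $u=x^*$ gives

$$\mathbb E[\Delta_{s+1}\mid\text{past}]\le4\kappa^2\Big(4^{-J}+\frac9{144\kappa^2}\Big)\Delta_s\le\frac{\Delta_s}2.$$

This proves (4).

**Cost of an epoch.** By Lemmas 2 and 3, the number of outer queries is $O(\Gamma^4n_1\sqrt{\lambda_{\rm out}/\mu})=O(\Gamma^5Q_F)$. The number of inner queries is $O(\Gamma^4n_2\sqrt{\lambda_{\rm in}/\mu})=O(\Gamma^5(Q_G+\iota Q_\times))$. There are $O(\Gamma^4\sqrt{\lambda_3/\mu})=O(\Gamma^5\sqrt\kappa)$ batches, each with $2\tau+1$ further operations.

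**Epochs with $\iota=1$.** Condition on the start of the first such epoch $s$, if there is one. We always have $\Delta_{s+1}\le\frac92L(D^s)^2$. The bounds above then give $\mathbb E(D^{s+t})^2\le72\kappa^22^{-t}D_+^2$ for $t\ge1$. By Markov's inequality, the expected number of later epochs with $D^{s+t}>D_-$ is at most

$$\sum_{t\ge1}\min\big\{1,\ 72\kappa^22^{-t}(D_+/D_-)^2\big\}.$$

This sum is $O(\Gamma)$, because $D_+/D_-=81\cdot2^{23}\Gamma^2\kappa\kappa_F$. □

### C. Proof of Theorem 2

Each family of instances below is built from a uniformly random finite orthonormal family in $\mathbb R^{N_0}$, with $h=\frac\mu2\|\cdot\|^2$. The initial gap does not depend on the random choice. We show that, with probability at least $1/2$, the output retains a quarter of that gap. Averaging then gives a fixed instance satisfying (5). It suffices to treat each term of (2) separately.

#### C.1 Hidden directions

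To every query we attach a bounded number of *probes*. These are vectors of norm at most $2R$ that are determined by the query. We also maintain a growing set of *revealed* members of the orthonormal family, whose labels are determined by the queries made so far.

A query is *blind* if $|\langle e,\pi\rangle|\le\gamma$ for each of its probes $\pi$ and each member $e$ not revealed before it. The output counts as a final query. The parameters $R$ and $\gamma>0$ do not depend on $N_0$.

**Lemma 5.** *Suppose that the answer to every blind query is a function of that query and the vectors revealed up to and including it. For sufficiently large $N_0$, all queries are blind with probability at least $1/2$.*

*Proof.* Run the algorithm against a substitute oracle that always answers by this function, extended arbitrarily where it is undefined. Condition on the algorithm's random bits and the vectors revealed before a given query. The query is then fixed, and each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones.

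If the family has $k$ members, it follows that $\mathbb E\langle e,\pi\rangle^2\le4R^2/(N_0-k)$. The number of pairs $(e,\pi)$ is bounded independently of $N_0$. Markov's inequality and a union bound prove the claim for the substitute run. When all its queries are blind, that run coincides with the true run. □

#### C.2 A convex chain

For $\xi=(\xi_0,\dots,\xi_T)$, define

$$\Psi(\xi)=\max\Big\{\langle p,\xi\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \textstyle\sum_tp_t=1\Big\}.$$

This function is convex and nondecreasing, and $\max_t\xi_t-\frac12\le\Psi(\xi)\le\max_t\xi_t$. Its gradient is the projection onto the simplex. The gradient is therefore 1-Lipschitz, and its entries are $(\xi_t-\nu)_+$ for some $\nu\ge\max_t\xi_t-1$. This implies a locality property:

> **(L)** If two vectors differ only in coordinates that lie, in each vector, at least 1 below its maximum, then $\Psi$ has the same value at both.

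Take orthonormal vectors $u_1,\dots,u_T$ and write $x_t=\langle u_t,x\rangle$. Set

$$R=40T^{3/2},\qquad \mu=\frac1{72T^2},\qquad \xi_0(x)=2\sqrt{1+\|x\|^2}-R,$$

$$f_0(x)=\Psi\big(\xi_0(x),\,x_1-4,\,x_2-8,\,\dots,\,x_T-4T\big).$$

The function $f_0$ is convex, $O(1)$-Lipschitz and $O(1)$-smooth. If $\|x\|\ge R$, then $\xi_0(x)\ge\|x\|$. The zeroth coordinate then exceeds all the others by at least 4, so $f_0=\xi_0-\frac12$ near $x$.

Let $H_0=f_0+\frac\mu2\|\cdot\|^2$. We have $H_0(0)\le0$. Evaluation at $-12T\sum_tu_t$ gives $\min H_0\le-12T+T=-11T$. If $|x_T|\le1/4$ or $\|x\|\ge R$, then $H_0(x)\ge-5T$, and hence

$$H_0(x)-\min H_0\ge\tfrac12\big(H_0(0)-\min H_0\big).\tag{10}$$

#### C.3 The coupling term

Write $n=n_2$, and assume $\kappa_F,\kappa_G>0$, since otherwise $Q_\times=0$. For a small absolute constant $c_1$, set

$$\delta=\min\big\{n^{-1/2},\ (\kappa_G/\kappa_F)^{1/2}n^{-1/4}\big\},\qquad T=\lfloor c_1\sqrt{\delta\kappa_F}\rfloor=\lfloor c_1Q_\times/n\rfloor.$$

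If $T\le1$, then $Q_\times=O(n)$, and the $\Omega(n)$ bound of Section C.4 suffices. Assume $T\ge2$.

**Construction.** The orthonormal family consists of the $u_t$ and further vectors $e_{t,j}$, for $1\le t\le T$ and $1\le j\le n$. We call $\{e_{t,j}\}_j$ *block $t$*.

Fix a smooth nondecreasing function $\omega$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Put

$$\zeta(x)=1-\omega\Big(\frac{\|x\|}{2R}\Big),\qquad \chi(r)=r\,(1-\omega(|r|)).$$

Define gates $g_0\equiv1$ and

$$g_t(z)=\zeta(z)\,\omega(a_t(z)),\qquad a_t(z)=\frac1n\sum_{j=1}^n\omega\big(\sqrt n\langle e_{t,j},z\rangle\big).$$

The instance has $N=N_0$ and $M=2N_0$, and all its outer components are equal:

$$G_j(x)=\Big(x,\ \delta\sqrt n\,\zeta(x)\sum_{t=1}^T\omega(-x_t)\,e_{t,j}\Big),\qquad F_i(x,z)=\Psi\big(\xi_0(x),\xi_1,\dots,\xi_T\big),$$

$$\xi_t=x_t-4t-\delta\,\big(1-g_{t-1}(z/\delta)\big)\,\chi(x_t/\delta).$$

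Note that $\xi_t+4t$ always lies between $0$ and $x_t$. In particular, $F=\xi_0-\frac12$ near every point with $\|x\|\ge R$.

**The composition equals $f_0$.** This is now clear when $\|x\|\ge R$. Suppose $\|x\|<R$, and write $G(x)=(x,z)$. Then

$$\|z/\delta\|\le\sqrt T\le R,\qquad \sqrt n\langle e_{t,j},z/\delta\rangle=\omega(-x_t).$$

Hence $g_t(z/\delta)=1$ whenever $x_t\le-1$. So $\xi_t$ can differ from $x_t-4t$ only if $t\ge2$, $|x_t|<\delta\le1$ and $x_{t-1}>-1$.

In that case both versions of coordinate $t$ are at most $1-4t$, while both versions of coordinate $t-1$ exceed $3-4t$. Property (L) gives $F(G(x))=f_0(x)$. Thus Assumption 4 holds.

**Condition numbers.** The first two derivatives of $\zeta$ have norms $O(1/R)$ and $O(1/R^2)$. The map $x\mapsto\sum_t\omega(-x_t)e_{t,j}$ has norm at most $\sqrt T\le R$. By orthonormality, its Jacobian has norm $O(1)$ and is $O(1)$-Lipschitz. Since $\delta\sqrt n\le1$, every inner component satisfies

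$$B_G=O(1),\qquad L_G=O(\delta\sqrt n).$$

The gradient and Hessian of $a_t$ have norm $O(1)$, and its gradient lies in the span of block $t$. Hence each function $\psi_t(x,z)=(1-g_{t-1}(z))\chi(x_t)$ has a Hessian of norm $O(1)$.

The Jacobian of $(\psi_1,\dots,\psi_T)$ also has norm $O(1)$. Indeed, the terms containing $\nabla\zeta$ contribute $O(\sqrt T/R)$, and the remaining rows are mutually orthogonal with norm $O(1)$.

Since $\xi_t=x_t-4t-\delta\psi_t(x/\delta,z/\delta)$, the map $\xi$ has a Jacobian of norm $O(1)$, and each $\nabla\xi_t$ is $O(1/\delta)$-Lipschitz. Now $\nabla F=\sum_tp_t\nabla\xi_t$, where $p=\nabla\Psi(\xi)$ lies in the simplex and is $O(1)$-Lipschitz in $(x,z)$. It follows that

$$B_F=O(1),\qquad L_F=O(1/\delta).$$

The two condition numbers are therefore $O(T^2/\delta)$ and $O(T^2\delta\sqrt n)$. We have $T^2\le c_1^2\delta\kappa_F$ and $\delta^2\sqrt n\,\kappa_F\le\kappa_G$. For small $c_1$, the condition numbers are at most $\kappa_F$ and $\kappa_G$.

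**What queries reveal.** Take $\gamma=\delta/4$. The probes of a query are $x$ and, for an outer query, $z/\delta$. Each is retained only if its norm is at most $2R$.

At *stage* $t<T$, the revealed vectors are $u_1,\dots,u_t$, all blocks before $t$, and at most $n/2$ members of block $t$. We start at stage 1 with only $u_1$ revealed. An inner query with index $j$ reveals $e_{t,j}$. If more than half of block $t$ is then revealed, we reveal the rest of it and $u_{t+1}$, and move to stage $t+1$. Outer queries reveal nothing.

We check the hypothesis of Lemma 5 at stage $t$. If $\|x\|>2R$, neither kind of answer depends on the orthonormal family. Otherwise there are two cases.

- For a blind inner query, $\omega(-x_r)$ vanishes near $x$ for every $r>t$. The answer involves only $u_r$ and $e_{r,j}$ with $r\le t$.
- For a blind outer query and $r\ge t$, either $\zeta$ vanishes near $z/\delta$, or at least half of the summands of $a_r$ do. In both cases $g_r$ vanishes near $z/\delta$. For $r>t$ we also have $|x_r|\le\delta/4$, so $\xi_r\equiv-4r$ near the query. The remaining coordinates involve only revealed vectors.

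Each change of stage takes more than $n/2$ inner queries. With at most $n(T-1)/2$ inner queries, $u_T$ is never revealed. By Lemma 5, the output then satisfies (10) with probability at least $1/2$. This proves the lower bound $\Omega(nT)=\Omega(Q_\times)$.

#### C.4 The single-level terms

We use a direct sum, as do Zhou and Gu (2019). Let $n$ be $n_1$ or $n_2$, write $x=(x^1,\dots,x^n)$ with $x^j\in\mathbb R^{N_0}$, and put $\varphi_j(x)=nf_0^j(x^j)$. Each $f_0^j$ is a copy of $f_0$ with its own $T$ members of the orthonormal family. The $\varphi_j$ have bounded gradients and mean-square smoothness $O(\sqrt n)$. Their average is $\sum_jf_0^j(x^j)$.

For the outer bound, take $F_i=\varphi_i$ and $G_j(x)=x$. For the inner bound, take $G_j=\varphi_j$ and $F_i(y)=y$. The condition number of the level under study is $O(\sqrt n\,T^2)$, and the other is zero. We may therefore take $T=\lfloor c_1n^{-1/4}\sqrt{\kappa'}\rfloor$, where $\kappa'$ is $\kappa_F$ or $\kappa_G$ as appropriate. Suppose first that $T\ge1$.

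Let $\gamma=1/4$, and use as probes those $x^j$ of norm at most $2R$. Initially nothing is revealed, and each query to $\varphi_j$ reveals the next direction of chain $j$.

Suppose that $t$ directions of chain $j$ were known before a blind query with $\|x^j\|\le2R$. Every coordinate beyond $t+1$ then lies more than 3 below coordinate $t+1$. By (L), the answer involves only the first $t+1$ directions. If $\|x^j\|>2R$, it involves none. Thus Lemma 5 applies.

After at most $nT/2$ queries to this level, at least half of the chains have their last direction unrevealed. Applying (10) to those chains shows that a blind output retains a quarter of the initial gap. This gives the bound $\Omega(n^{3/4}\sqrt{\kappa'})$.

For the bound $\Omega(n)$, which also covers $T=0$, repeat the argument with $f_0^j(x^j)=\langle u^j,x^j\rangle$ and $\mu=R=1$. Both condition numbers vanish. The gap in $x^j$ is $\frac12\|x^j+u^j\|^2$. It is at least half its initial value if $|\langle u^j,x^j\rangle|\le1/4$ or $\|x^j\|\ge2$, so $n/2$ queries do not suffice.

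Together with Section C.3, this proves (a) and (b).

#### C.5 The delay term

Place a single chain at the level with the larger condition number, with all components of that level equal to $f_0$ and the other level equal to the identity. For large $\kappa$, this permits a chain length $T\ge2$ with $T=\Omega(\sqrt\kappa)$.

Divide the operations into consecutive groups of size $\tau+1$, and let each operation see only the writes of earlier groups. This schedule satisfies Assumption 3. Treat a whole group as one query with several probes. As in Section C.4, a blind group reveals only one new direction.

After at most $(T-1)(\tau+1)$ operations, $u_T$ is still unrevealed. Lemma 5 and (10) prove (c). □
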